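# A SQUARE-ROOT BARRIER FOR SHIFT-EQUIVARIANT MIN-PLUS DECODING ON GAUSSIAN SCORES

Claude

*Autonomous unpublished manuscript*

## Abstract

A min-plus network that decodes a $q$-ary linear code on every score vector needs size $q^\rho$, where $\rho$ is the interface dimension of the code. We ask how much of this barrier remains when the network only has to be right on typical scores. Under independent standard Gaussian scores, a shift-equivariant network of size $s$ is right with probability at most $sq^{-\rho/2}$. This class contains every network that minimizes over some set of words, whether or not they are codewords. The exponent $1/2$ is optimal. Take the binary cycle code of a $k\times k$ grid whose horizontal edges are subdivided a sufficiently large constant number of times, depending on $\varepsilon$. Exact decoding needs size $2^{k-1}$, yet a nonlinear trellis of size $2^{(1/2+\varepsilon)k}$ is exact with probability $1-e^{-\Omega(k)}$. For min-plus networks without equivariance we prove the exponent $1/(4q-2)$, which rises towards $1/2$ when coordinatewise Gaussian offsets of growing variance are added. Positive scalar gates remove the barrier on polynomially subdivided grids.

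## 1 Introduction

For a linear code $\mathcal C\le\mathbb F_q^X$ of length $n$, maximum-likelihood decoding evaluates

$$\Phi_{\mathcal C}(u)=\min_{c\in\mathcal C}\sum_{i\in X}u_{i,c_i}. \tag{1}$$

Anonymous (2027) proves that a min-plus network computing (1) has size at least $q^{\rho}$, where $\rho$ is the branchwidth of the code minus one. A smaller network errs on an open cone and has a positive mean error on Gaussian scores. Neither the measure of the cone nor the mean error is bounded in terms of size. In that paper's pruning experiments, the error stays visible until the trellis reaches full width. It is therefore natural to expect that $q^\rho$ is also the threshold for typical scores.

We show that this expectation is false, and that a power of the barrier survives. Let $\operatorname{agr}(C)$ be the probability that the network $C$ selects the optimal codeword under independent standard Gaussian scores. For every linear code, Theorem 4 gives

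$$\operatorname{agr}(C)\le |C|\,q^{-\rho/2}\quad\text{if $C$ is shift-equivariant},\qquad \operatorname{agr}(C)\le |C|\,q^{-\rho/(4q-2)}\quad\text{in general}. \tag{2}$$

Shift-equivariance means that adding $t$ to all scores of one coordinate adds $t$ to the output. Well below these sizes, the error cone covers almost all directions and the mean error is $\Omega(1/(qn))$.

The square root in (2) cannot be improved. For each $\varepsilon>0$, Theorem 8 gives subdivided grid codes with $\rho=k-1=\Theta(\sqrt n)$ and shift-equivariant networks satisfying

$$|C|\le 2^{(1/2+\varepsilon)k},\qquad \Pr[C(u)\ne\Phi_{\mathcal C}(u)]\le e^{-\Omega(k)}. \tag{3}$$

For these codes, nearly half of the worst-case exponent is due to an exponentially rare set of scores. Pruning cannot achieve (3). The construction merges trellis states, which admits infeasible words. It chooses the merges by the induced-matching geometry of Alon, Moitra & Sudakov (2012), so that an infeasible word almost never wins.

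Finally, (2) depends on the gate set. On a polynomially subdivided grid, a linear-size network with positive scalar gates is exact with probability $1-o(1)$. A linear-size softmin network attains any prescribed accuracy with probability $1-o(1)$ (Theorem 13).

## 2 Inference Layers on Random Scores

We use the models of Anonymous (2027). A *pure network* is a DAG built from literals $u_{i,a}$, real constants, and binary $\min$ and $+$ gates. Its size $|C|$ counts literals and gates. A *deformed network* may replace each $\min$ by an operator at bounded distance from it, such as

$$\operatorname{softmin}_\beta(a,b)=-\beta\log(e^{-a/\beta}+e^{-b/\beta}).$$

Restoring the minima and setting the constants to zero gives a pure network $\widetilde C$, the *shadow*. Lemma 4 of that paper provides a finite budget $E(C)$ with

$$|C(tu)-t\widetilde C(u)|\le E(C)\qquad\text{for all }u\text{ and }t>0. \tag{4}$$

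Assume $n\ge2$. For a cut $X=L\,\dot\cup\,R$, write $\mathcal C_L,\mathcal C_R$ for the subcodes supported on the two sides. A *state* of the cut is a coset $\theta$ of $\mathcal C_L\oplus\mathcal C_R$ in $\mathcal C$. There are $q^{\lambda(L)}$ states, where

$$\lambda(L)=\dim\mathcal C|_L+\dim\mathcal C|_R-\dim\mathcal C \tag{5}$$

and $\mathcal C|_L$ is the projection onto $L$. The restriction of a codeword to either side determines its state. A branch tree is a tree with leaf set $X$ and internal degrees three. The interface dimension $\rho$ is the minimum, over branch trees, of the largest $\lambda$ of a cut defined by an edge.

For $\sigma\ge0$, let $\nu_\sigma$ be the law of

$$u_{i,a}=\xi_{i,a}+\sigma\zeta_i, \tag{6}$$

where all $\xi_{i,a},\zeta_i$ are independent standard Gaussians. Thus $\nu_0$ is isotropic. The offsets $\sigma\zeta_i$ do not affect which codeword is optimal. The optimal codeword $c(u)$ is almost surely unique. It is uniform on $\mathcal C$, because translating the symbols by a codeword preserves $\nu_\sigma$.

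Let $e_{i,a}$ be the standard basis of the score space and put $\mathbf 1_i=\sum_a e_{i,a}$.

**Definition 1.** *The* agreement *and the* floor *of a pure network are*

$$\operatorname{agr}_\sigma(C)=\Pr_{\nu_\sigma}[\nabla C(u)=\nabla\Phi_{\mathcal C}(u)],\qquad D_\sigma(C)=\inf_{s\in\mathbb R}\mathbb E_{\nu_\sigma}|C-\Phi_{\mathcal C}-s|.$$

*The network is* shift-equivariant *if $C(u+t\mathbf 1_i)=C(u)+t$ for all $u$, $i$ and real $t$.*

The gradient of $\Phi_{\mathcal C}$ is the one-hot encoding of $c(u)$. Both functions are piecewise affine, so $\Pr[C=\Phi_{\mathcal C}]\le\operatorname{agr}_\sigma(C)$. For any nonempty $\mathcal R\subseteq\mathbb F_q^X$, define $\Phi_{\mathcal R}$ as in (1). Every network computing such a function is shift-equivariant.

## 3 The Barrier on Typical Scores

### 3.1 Two decoders at each gate

The worst-case proof uses exactness twice. It gives each gate a fixed set of coordinates, and it forces every recombination of partial solutions to be feasible. Both properties can fail once errors are allowed.

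We instead regard a gate and its surroundings as two decoders. Each makes its own choice, and the network succeeds only if both choices match the true state. A decoder may react to scores outside the coordinates it selects, but only monotonically.

Call a set of scores *$L$-stable* if, for all $t\ge0$, it is closed under

$$u\mapsto u-t\mathbf 1_i\quad(i\in L),\qquad u\mapsto u+te_{i,a}\quad(i\notin L,\ a\in\mathbb F_q).$$

Let $K_{L,\theta}$ be the set of scores whose optimal codeword is unique and lies in $\theta$. It has probability $q^{-\lambda(L)}$ and is invariant under translation along every $\mathbf 1_i$.

**Lemma 2.** *For each literal or gate $v$ feeding the output of a pure network $C$, there are Borel sets $F^v_{L,\theta}$ and $G^v_{L,\theta}$ with the following properties.*

1. *For fixed $v$, the sets $F^v_{L,\theta}$ are pairwise disjoint as $(L,\theta)$ varies. So are the sets $G^v_{L,\theta}$.*
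2. *$F^v_{L,\theta}$ is $L$-stable and $G^v_{L,\theta}$ is $R$-stable.*
3. *Up to a null set, the agreement event is covered by the sets $F^v_{L,\theta}\cap G^v_{L,\theta}\cap K_{L,\theta}$ with $\lambda(L)\ge\rho$.*
4. *If $C$ is shift-equivariant, then $F^v_{L,\theta}$ depends only on the scores in $L$, and $G^v_{L,\theta}$ only on those in $R$.*

### 3.2 A correlation inequality

The next inequality replaces independence when the network is not equivariant. Put

$$\tau=\tau(q,\sigma)=\frac12-\frac{q-1}{2q-1+q\sigma^2}. \tag{7}$$

Then $\tau(q,0)=1/(4q-2)$, and $\tau\to1/2$ as $\sigma\to\infty$.

**Lemma 3.** *Let $F,G,K$ be Borel sets. Suppose that $F$ is $L$-stable, $G$ is $R$-stable, and $K$ is invariant under translation along every $\mathbf 1_i$. Then*

$$\nu_\sigma(F\cap G\cap K)\le\nu_\sigma(F)^{1/2}\,\nu_\sigma(G)^{1/2}\,\nu_\sigma(K)^{\tau}. \tag{8}$$

Appendix A proves both lemmas.

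### 3.3 Agreement and error floors

**Theorem 4.** *For every $q$-ary linear code, every $\sigma\ge0$ and every pure network $C$,*

$$\operatorname{agr}_\sigma(C)\le|C|\,q^{-\tau\rho}.$$

*If $C$ is shift-equivariant, then $\operatorname{agr}_\sigma(C)\le|C|\,q^{-\rho/2}$.*

*Proof.* Lemmas 2 and 3 give

$$\operatorname{agr}_\sigma(C)\le q^{-\tau\rho}\sum_v\sum_{L,\theta}\sqrt{\nu_\sigma(F^v_{L,\theta})\,\nu_\sigma(G^v_{L,\theta})}.$$

Each inner sum is at most one, by Cauchy–Schwarz and disjointness. In particular, the exponentially many possible cuts cost nothing.

In the equivariant case $F$ and $G$ are independent. Hence

$$\nu_\sigma(F\cap G\cap K)\le\min\{\nu_\sigma(F)\nu_\sigma(G),\,\nu_\sigma(K)\}\le\sqrt{\nu_\sigma(F)\nu_\sigma(G)\nu_\sigma(K)},$$

and the same summation applies with $1/2$ in place of $\tau$. □

**Remark 5.** Suppose that every way of choosing branches at the $\min$ gates spells a codeword, as in a pruned trellis. All codewords passing through a node can then be recombined across that node's cut, so they share one state. The covering in Lemma 2 gives $\operatorname{agr}_\sigma(C)\le|C|q^{-\rho}$. A saving in the exponent therefore requires infeasible candidates.

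**Corollary 6.** *Let $C$ be a pure network with $\operatorname{agr}_\sigma(C)\le p\le1$. For all $s\in\mathbb R$ and $\eta>0$,*

$$\Pr[\,|C-\Phi_{\mathcal C}-s|\le\eta\,]\le p+4qn\eta,\qquad D_\sigma(C)\ge\frac{(1-p)^2}{8qn}. \tag{9}$$

*If $C$ is the shadow of a deformed network $C'$, then for all $t>0$ and $b\in\mathbb R$,*

$$\Pr\big[\,|C'(tu)+b-\Phi_{\mathcal C}(tu)|>\eta t-E(C')\,\big]\ge1-p-4qn\eta. \tag{10}$$

*Proof.* Put $g=C-\Phi_{\mathcal C}$. Almost everywhere outside the agreement event, some partial derivative $\partial_{i,a}g$ is a nonzero integer.

Fix $(i,a)$ and condition on every Gaussian in (6) except $\xi_{i,a}$. Along the remaining line, $\Phi_{\mathcal C}$ has at most two affine pieces, and $g$ is concave on each. The line therefore splits into at most four intervals on which $g$ is monotone. On each interval, the set where $|g-s|\le\eta$ and $|g'|\ge1$ has length at most $2\eta$. These sets have total probability at most $8\eta/\sqrt{2\pi}<4\eta$.

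Summing over $(i,a)$ proves the first bound. Integrating $(1-p-4qn\eta)_+$ over $\eta>0$ proves the second. For (10), take $s=-b/t$ and use (4). □

## 4 Attaining the Square Root: Subdivided Grids

### 4.1 The code

Replace each horizontal edge of the $k\times k$ grid by a path of $N$ edges. Let $\mathcal C_{k,N}$ be the binary cycle code of this graph, consisting of the edge sets with all degrees even. Its length is $n=(N+1)k(k-1)$.

**Proposition 7.** *For $k\ge3$ and $N\ge1$, $\rho(\mathcal C_{k,N})=k-1$. Every pure network that is exact on all scores has size at least $2^{k-1}$.*

*Proof.* The equality for $N=1$ is Proposition 15 of Anonymous (2027), and the general bound $q^\rho$ is its Theorem 13.

Subdivision repeats coordinates. Deleting the repeated leaves from a branch tree preserves $\dim\mathcal C$ and does not increase either projection in (5). Thus $\rho\ge k-1$. Conversely, replace each horizontal leaf of an optimal grid tree by a subtree on its $N$ copies. The old cuts keep their values and the new cuts have $\lambda\le1$. □

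**Theorem 8.** *For every $\varepsilon>0$ there is $N_0$ such that the following holds for each fixed $N\ge N_0$. There is $c>0$ such that, for all sufficiently large $k$, some shift-equivariant pure network $C$ of size at most $2^{(1/2+\varepsilon)k}$ satisfies*

$$\Pr_{\nu_\sigma}[C\ne\Phi_{\mathcal C_{k,N}}]\le e^{-ck},\qquad\mathbb E_{\nu_\sigma}|C-\Phi_{\mathcal C_{k,N}}|\le e^{-ck}$$

*for every $\sigma\ge0$.*

An exact column sweep remembers the $k$ horizontal bits between two columns. We charge the scores of half of these bits to the left column and the rest to the right column. Long paths have strong preferences, so each column sets most of its own half to the preferred values and guesses the other half. The two columns then compare labels of about $k/2$ bits. When the preferred values are typical, equal labels force both guesses to be right.

### 4.2 Labels of half length

Fix integers $\ell,d\ge1$, and put $Q=2^\ell$ and $m=2\ell d$. Identify $\ell$-bit strings with the $Q$ odd integers in $(-Q,Q)$. The two halves of a word $w\in\{0,1\}^m$ then define vectors $A(w),B(w)\in\mathbb Z^d$. Set

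$$W=\{w:\ |\langle A(w),B(w)\rangle|\le d\}.$$

Write $y\diamond z$ for the first half of $y$ followed by the second half of $z$. The next lemma adapts the geometric construction of Alon, Moitra & Sudakov (2012, Section 2.1). We add a parity bit and a margin against bit flips.

**Lemma 9.**

1. *There is a map $h$ on $W$ with at most $2dQ^2\,2^{(\ell+4)d}$ values such that $h(w)$ determines the parity of $w$, and*
$$y,\ z,\ y\diamond z\in W,\quad h(y)=h(z)\quad\Longrightarrow\quad y=z.$$
2. *For uniform $w$, the Hamming ball of radius $d/(4Q^2)$ about $w$ lies in $W$ with probability at least $1-2e^{-d/(8Q^4)}$.*

*Proof.* (1) Join two distinct possible vectors $A,A'$ when $|A-A'|^2\le4d$. The integer vector $(A-A')/2$ then has $\ell_1$-norm at most $d$. There are at most $2^d\binom{2d}{d}\le8^d$ such vectors, including zero. Hence this graph has a proper coloring $\chi$ with $8^d$ colors. Define

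$$h(w)=\big(A(w)+B(w),\ |A(w)|^2,\ \chi(A(w)),\ \operatorname{parity}(w)\big).$$

It takes at most $(2Q)^d\cdot dQ^2\cdot8^d\cdot2$ values. Under the hypotheses, the first two components give

$$|A(y)-A(z)|^2=2\langle A(y),A(y)-A(z)\rangle=2\langle A(y),B(z)\rangle-2\langle A(y),B(y)\rangle\le4d.$$

Equal colors force $A(y)=A(z)$, and equal sums then force $B(y)=B(z)$.

(2) The inner product is a sum of $d$ independent centered terms of magnitude at most $Q^2$. By Hoeffding's inequality, its magnitude is at most $d/2$ with the stated probability. One bit flip changes it by at most $2Q^2$. □

### 4.3 The merged trellis

Fix an integer $\ell>4/\varepsilon$ and put $d=\lfloor k/(2\ell^2)\rfloor$. Divide the rows into $\ell$ *full blocks* of $m$ consecutive rows, followed by a remainder of fewer than $2\ell^2$ rows. Gap $j$ lies between columns $j$ and $j+1$.

A *configuration* assigns two even-weight vectors $y^j,z^j\in\mathbb F_2^k$ to each gap. They are its left and right views. They must coincide on the remainder, and on each full block $I$ they must satisfy

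$$y^j_I,\ z^j_I\in W,\qquad h(y^j_I)=h(z^j_I). \tag{11}$$

Put $z^0=y^k=0$. A configuration defines a word as follows.

- The paths in gap $j$ carry the vector $x^j$ that equals $y^j_I\diamond z^j_I$ on each full block and the common value on the remainder.
- In column $j$, the edge between rows $i$ and $i+1$ carries $\sum_{r\le i}(z^{j-1}_r+y^j_r)\in\mathbb F_2$.

Let $\mathcal R$ be the set of these words. The same prefix sums, with arbitrary even-weight vectors $x^j=y^j=z^j$, parametrize $\mathcal C_{k,N}$. Thus a configuration with equal views defines a codeword, and a codeword belongs to $\mathcal R$ whenever all its full blocks lie in $W$.

In the next two lemmas, $\ell$ and $N$ are fixed and $k$ is sufficiently large.

**Lemma 10.** *If $N\ge25(16\ell Q^2)^4$, then $\mathcal R$ is nonempty, and $\Phi_{\mathcal R}=\Phi_{\mathcal C_{k,N}}$ with probability $1-e^{-\Omega(k)}$, uniformly in $\sigma$.*

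**Lemma 11.** *If $\mathcal R$ is nonempty, a pure network of size $k^{O(1)}2^{(1/2+4/\ell)k}$ computes $\Phi_{\mathcal R}$.*

Appendix B proves both lemmas.

*Proof of Theorem 8.* The lemmas give the size and the failure probability. The network computes $\Phi_{\mathcal R}$, so it is shift-equivariant. Its error is always at most $\sum_i|u_{i,1}-u_{i,0}|$, which has second moment at most $2n^2$. Cauchy–Schwarz gives the bound on the mean error, after decreasing $c$. □

**Corollary 12.** *Fix $0<\varepsilon<1/2$ and $N\ge N_0(\varepsilon)$. Consider either shift-equivariant pure networks with any $\sigma\ge0$, or all pure networks with $\sigma^2\ge1/\varepsilon$. For $\mathcal C_{k,N}$ and all sufficiently large $k$:*

1. *every network of size at most $2^{(1/2-\varepsilon)k}$ has agreement at most $2^{1-\varepsilon k/2}$ and floor at least $1/(64n)$;*
2. *some network of size at most $2^{(1/2+\varepsilon)k}$ has agreement $1-e^{-\Omega(k)}$ and floor $e^{-\Omega(k)}$.*

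*Proof.* If $\sigma^2\ge1/\varepsilon$, then $\tau(2,\sigma)\ge(1-\varepsilon)/2$. The first statement follows from Theorem 4, Proposition 7 and (9). The second follows from Theorem 8. □

## 5 Scalars and Finite Temperature

Theorem 4 has no analogue for networks with positive scalar gates. The budget term in (10) cannot be dropped either.

**Theorem 13.** *Let $N=k^{10}$, and consider $\mathcal C_{k,N}$ under $\nu_0$ as $k\to\infty$.*

1. *A network of $O(n)$ gates of the types $\min$, $+$ and $a\mapsto a/2$ is exact with probability $1-O(1/k)$.*
2. *For every $\eta>0$, a network of $O(n)$ softmin and $+$ gates, with constants and without scalar gates, has error at most $\eta$ with probability $1-O(1/k)$. It uses two temperatures, which depend on $k$ and $\eta$. The implied constants do not depend on $\eta$.*
3. *Every pure network of size at most $2^{k/7}$ has error greater than $n^{-2}$ with probability $1-o(1)$.*

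With scalars, both columns can receive half of every horizontal score. They then usually agree without exchanging a label. A softmin at high temperature approximates the halving gate. Appendix C gives the proof.

## 6 Related Work

The closest work is Anonymous (2027), from which we take the network models, the shadow bound, and the extraction of a branch tree from a parse. Theorem 4 and Corollary 6 make its open-cone and floor statements quantitative for linear codes. Theorem 8 shows that this cannot be done with the full exponent $\rho$. The underlying state spaces come from the theory of minimal trellises and tree realizations (Muder, 1988; Kashyap, 2009). Tail-biting trellises obey a different square-root bound (Calderbank et al., 1999). They represent the code exactly on a cycle, and any exact min-plus decoder for them remains subject to the bound $q^\rho$.

Earlier approximation lower bounds measure other kinds of error. De Colnet & Mengel (2020) treat deterministic decomposable circuits whose accepted set is close to a code. Le (2026) treats decomposable positive circuits that approximate a distribution on the grid. Here the candidate set is unrestricted, and only the winning candidate matters. For tropical circuits, Jukna & Seiwert (2020) study worst-case approximation ratios, and Jukna (2020) studies random circuits that succeed with good probability on each input. Hertrich & Stargalla (2026) prove exact lower bounds with scalar gates for assignment and directed spanning trees. We know of no earlier bound of the form (2), or saving of the form (3), for min-plus decoding.

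Three tools are borrowed. The geometry in Lemma 9 is that of Alon, Moitra & Sudakov (2012), who build on Fox & Loh (2012). What is new is its use to merge trellis states, together with the exchange argument that keeps the optimizer in the range where labels are reliable. The proof of Lemma 3 follows the martingale approach to hypercontractivity (Neveu, 1976), and summing such an inequality over labels is familiar from common-randomness extraction (Bogdanov & Mossel, 2011). Splitting scores between columns in Theorem 13 is a standard dual decomposition (Wainwright et al., 2005).

## 7 Discussion: Scope and Open Cases

**Network class.** The exponent $1/2$ is sharp for shift-equivariant networks under every $\nu_\sigma$, and for all pure networks in the limit of large $\sigma$. For unrestricted pure networks and binary codes under $\nu_0$, we only place the best universal exponent in $[1/6,1/2]$. The lower bounds concern min-plus computation and do not restrict general decoding algorithms.

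**Codes and scores.** Sharpness refers to the bound over all codes. We do not claim that every code admits the square-root saving. The network in Theorem 8 uses each path only through its two total scores. It therefore also works on the undivided grid when horizontal scores have $N$ times the variance of vertical ones. The constant $N_0$ is $2^{O(1/\varepsilon)}$, so the result is asymptotic. Whether the undivided grid with isotropic scores admits any exponential saving remains open.

## 8 Conclusion

The exponential barrier for pure min-plus decoding of linear codes persists on Gaussian scores, with a smaller exponent. For shift-equivariant networks, the best bound valid for all codes is the square root of $q^\rho$, up to lower-order terms in the exponent. Subdivided grids approach it by merging states and admitting infeasible words that almost never win.

## A Proofs for Section 3

*Proof of Lemma 2.* A *parse* at $v$ is a tree obtained by unrolling the DAG below $v$, keeping one child at each occurrence of a $\min$ gate and both children at each occurrence of a $+$ gate. A *context* of $v$ is an output parse from which the subtree at one occurrence of $v$ has been removed. Any parse at $v$ can be inserted into any context of $v$.

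The sum of the leaves of a parse or context is an affine form in $u$. The network computes the minimum of the forms of its output parses. Call a parse or context *clean* if no coordinate occurs twice among its literal leaves. It then spells a partial word.

Let $\mathcal A_v$ be the finite set of distinct forms of clean parses at $v$. Let $\mathcal B_v$ be the corresponding set for clean contexts. Define

- $F^v_{L,\theta}$ as the set of $u$ at which $\mathcal A_v$ has a unique minimizing form, and this form spells $c|_L$ for some $c\in\theta$;
- $G^v_{L,\theta}$ as the set of $u$ at which $\mathcal B_v$ has a unique minimizing form, and this form spells $c|_R$ for some $c\in\theta$.

*Disjointness.* The minimizing form determines its set of coordinates, hence the cut. Its partial word determines the state.

*Stability.* Suppose the unique minimizer in $\mathcal A_v$ has coordinate set $L$. Raising a literal outside $L$ leaves its value unchanged and lowers no competitor. Subtracting $t\mathbf 1_i$ with $i\in L$ lowers its value by $t$, and lowers every clean competitor by $t$ or $0$. In both cases it remains the unique minimizer. The argument for $\mathcal B_v$ is the same.

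*Covering.* Discard the null set on which two forms in some $\mathcal A_v$, or in some $\mathcal B_v$, tie. Let $u$ be a remaining point of the agreement event, and choose a minimizing output parse. Its form touches $C$ from above at $u$, so its linear part is $\nabla C(u)$. The parse is therefore clean and spells $c(u)$.

Take the smallest subtree connecting its $n$ literal leaves and suppress vertices of degree two. The result is a branch tree, so one of its edges has $\lambda\ge\rho$. One side $L$ of this cut is the set of coordinates below an occurrence of some literal or gate $v$. The parse at this occurrence spells $c(u)|_L$, and its context spells $c(u)|_R$. They minimize over $\mathcal A_v$ and $\mathcal B_v$, since a cheaper replacement for either would give a cheaper output parse. Thus $u\in F^v_{L,\theta}\cap G^v_{L,\theta}\cap K_{L,\theta}$, where $\theta$ is the state of $c(u)$.

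*Equivariant networks.* Suppose an output parse with form $P$ uses coordinate $i$ exactly $\mu$ times. Then

$$C(0)+t=C(t\mathbf 1_i)\le P(0)+\mu t\qquad\text{for all }t\in\mathbb R,$$

so $\mu=1$. Since every parse at $v$ fits every context of $v$, all these parses have one coordinate set $L_v$, and all the contexts have its complement. The sets indexed by $L\ne L_v$ are empty. Those indexed by $L_v$ depend only on the stated scores. □

*Proof of Lemma 3.* We may assume that all three sets have positive measure. Let $\Gamma$ be the covariance matrix of $\nu_\sigma$, and write $\|x\|^2=x^\top\Gamma x$. Let $Z_t$ be Brownian motion with covariance $t\Gamma$, so that $Z_1\sim\nu_\sigma$. For $t<1$, put

$$p^F_t(w)=\Pr[w+Z_1-Z_t\in F],$$

and define $p^G_t,p^K_t$ likewise. These functions are smooth and positive, and their values at $Z_t$ are martingales. Let $x,y,z$ be the gradients of their logarithms at $Z_t$. By Itô's formula, the process

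$$M_t=p^F_t(Z_t)^{1/2}\,p^G_t(Z_t)^{1/2}\,p^K_t(Z_t)^{\tau}$$

has drift

$$\frac{M_t}{2}\Big(\big\|\tfrac12x+\tfrac12y+\tau z\big\|^2-\tfrac12\|x\|^2-\tfrac12\|y\|^2-\tau\|z\|^2\Big). \tag{12}$$

The matrix $\Gamma$ is block diagonal. We show that each coordinate block contributes a nonpositive amount to (12).

Fix $i\in L$, and now let $x,y,z\in\mathbb R^q$ denote the blocks at $i$. For a block $x$, let $x^\circ$ be its projection onto the vectors of sum zero, and put

$$\bar x=\sqrt{1/q+\sigma^2}\,\sum_a x_a.$$

Its contribution to the squared norm is $|x^\circ|^2+\bar x^2$.

Stability of $F$ gives $\bar x\le0$. Stability of $G$ gives $y_a\ge0$ for every $a$. Invariance of $K$ gives $\bar z=0$. Since $y$ is nonnegative, $|y^\circ|^2\le(1-1/q)(\sum_a y_a)^2$. Equivalently,

$$\bar y^2\ge\kappa|y^\circ|^2,\qquad\kappa=\frac{1+q\sigma^2}{q-1}.$$

Using $\bar x\bar y\le0$, we obtain

$$\tfrac14(\bar x+\bar y)^2-\tfrac12\bar x^2-\tfrac12\bar y^2\le-\tfrac14\bar y^2\le-\tfrac\kappa4|y^\circ|^2. \tag{13}$$

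By (7), the positive weights $\frac12$, $\frac1{2+\kappa}$ and $\tau$ sum to one. Apply convexity of the squared Euclidean norm, with these weights, to $x^\circ$, $\frac{2+\kappa}{2}y^\circ$ and $z^\circ$. This gives

$$\big|\tfrac12x^\circ+\tfrac12y^\circ+\tau z^\circ\big|^2-\tfrac12|x^\circ|^2-\tfrac12|y^\circ|^2-\tau|z^\circ|^2\le\tfrac\kappa4|y^\circ|^2. \tag{14}$$

Adding (13) and (14) proves the claim for $i\in L$. For $i\in R$, exchange $x$ and $y$.

Thus $M_t$ is a bounded local supermartingale, hence a supermartingale. By martingale convergence, it tends almost surely to the indicator of $\{Z_1\in F\cap G\cap K\}$ as $t\uparrow1$. Taking expectations proves (8). □

## B Proof of the Upper Bound

*Proof of Lemma 10.* Put $\delta=1/(16\ell Q^2)$. Then $\sqrt N\ge5/\delta^2$ and $2\delta m=d/(4Q^2)$. Take $k$ large enough that $2\delta m\ge1$.

*The typical event.* For row $i$ of gap $j$, put

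$$\omega^j_i=\sum_{e\text{ on that path}}(u_{e,1}-u_{e,0}). \tag{15}$$

The offsets cancel, so these are independent centered Gaussians of variance $2N$. The preferred bits $\pi^j_i=\mathbb 1[\omega^j_i<0]$ are independent and uniform. For every gap $j$ and full block $I$, we require the following.

(a) The Hamming ball of radius $2\delta m$ about $\pi^j_I$ lies in $W$.

(b) At most $\delta m$ rows $i\in I$ have $|\omega^j_i|<\delta\sqrt N$.

(c) The sum of $|u_{e,1}-u_{e,0}|$ over the vertical edges of columns $j$ and $j+1$ with both ends in $I$ is at most $4m$.

(d) Some $i_0\in I$ has $|\omega^j_{i_0}|\le m$.

Each condition fails with probability $e^{-\Omega(k)}$. For (a), use Lemma 9. For (b), each row qualifies with probability less than $0.6\delta$, and Hoeffding's inequality applies. The sum in (c) has fewer than $2m$ independent subgaussian terms, each of mean less than $1.2$. Condition (d) fails with probability at most $2^{-m}$ once $m$ is large in terms of $N$.

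There are fewer than $\ell k$ pairs $(j,I)$, so all conditions hold with probability $1-e^{-\Omega(k)}$. Fix such a score vector.

*Exchange in an optimal codeword.* Let $x^j$ be the horizontal vectors of an optimal codeword, and fix $(j,I)$. Choose $w$ with the parity of $x^j_I$, equal either to $\pi^j_I$ or to $\pi^j_I$ with bit $i_0$ flipped.

Replacing $x^j_I$ by $w$ gives another codeword. Since the block parity is unchanged, the only vertical edges that can change are those in (c). By optimality, (c) and (d),

$$\sum_{i\in I:\ x^j_i\ne\pi^j_i}|\omega^j_i|\le5m. \tag{16}$$

By (b), the number of terms in this sum is at most

$$\delta m+\frac{5m}{\delta\sqrt N}\le2\delta m.$$

Hence $x^j_I\in W$ by (a). The optimal codeword therefore lies in $\mathcal R$. In particular, $\mathcal R$ is nonempty and $\Phi_{\mathcal R}\le\Phi_{\mathcal C_{k,N}}$.

*Exchange in an optimal configuration.* Now take a configuration whose word has minimum score, and fix $(j,I)$. By (11), $y^j_I$ and $z^j_I$ have the same parity. Choose $w$ as above with this parity. It lies in $W$ by (a).

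Replacing both $y^j_I$ and $z^j_I$ by $w$ gives another configuration. Its paths in this block carry $w$, and again only the vertical edges in (c) can change. Thus (16) holds for $x^j_I=y^j_I\diamond z^j_I$, and this splice lies in $W$.

Lemma 9 now gives $y^j_I=z^j_I$. This holds for every gap and full block, so the word is a codeword. Hence $\Phi_{\mathcal R}\ge\Phi_{\mathcal C_{k,N}}$. □

*Proof of Lemma 11.* Treat a nonempty remainder as one more block. On it every word is allowed, the label is the word itself, and all rows count as the first half.

Process the columns from left to right, and the blocks of each column from top to bottom. Before block $I$ of column $j$, the trellis state stores

- the labels of $y^j$ on the blocks above $I$;
- the labels of $y^{j-1}$ on $I$ and on the blocks below it;
- the parities of $z^{j-1}$ and of $y^j$ on the rows above $I$.

A transition chooses an allowed $z^{j-1}_I$ with the stored label, and any allowed $y^j_I$. It replaces that label by the label of $y^j_I$ and updates the parities. Both parities must be zero at the end of the column. The boundary vectors $z^0=y^k=0$ are fixed and have no labels or membership conditions.

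The transition adds the literals of three groups of edges:

- the paths of gap $j-1$ in the second half of $I$;
- the paths of gap $j$ in the first half of $I$;
- the vertical edges of column $j$ whose upper end lies in $I$.

The state and the two chosen blocks determine all these values. Complete trellis paths correspond exactly to configurations, and each reads every coordinate of its word once. After discarding states that lie on no complete path, the Viterbi recursion is a pure network for $\Phi_{\mathcal R}$.

Since $\ell^2d\le k/2$, each layer has at most

$$4\cdot2^{2\ell^2}\big(2dQ^2\,2^{(\ell+4)d}\big)^{\ell}\le k^{O(1)}2^{k/2+2k/\ell}$$

states. Each state has at most $2^{2m}\le2^{2k/\ell}$ transitions, and each transition costs $O(Nk)$ gates. There are at most $k(\ell+1)$ steps. Multiplying these bounds proves the lemma. □

## C Proof of Theorem 13

(1) Let $U_j(x)$ be the score of the paths in gap $j$ when they carry $x$, and put $U_0=U_k=0$. Let $V_j(x)$ be the score of the vertical edges in column $j$ when they carry the prefix sums of $x$. Define

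$$T(u)=\sum_{j=1}^k\ \min_{z,y}\Big[\tfrac12U_{j-1}(z)+V_j(z+y)+\tfrac12U_j(y)\Big],$$

where $z,y$ have even weight, with $z=0$ for $j=1$ and $y=0$ for $j=k$. Substituting the horizontal vectors of an optimal codeword shows that $T\le\Phi_{\mathcal C_{k,N}}$.

All halved path scores can be computed with $O(n)$ gates. Each minimum is then a four-state trellis that tracks the prefix parities of $z$ and $y$. So $T$ has a network of size $O(n)$.

With probability $1-e^{-\Omega(k)}$, the sum of $|u_{e,1}-u_{e,0}|$ over the vertical edges of each column is at most $2k$. Each $V_j$ then varies by at most $2k$.

The variables $|\omega^j_i|$ from (15) are independent and have density $O(N^{-1/2})$. A union bound over gaps and pairs of rows shows that, except with probability $O(k^4/\sqrt N)=O(1/k)$, any two of them in the same gap differ by more than $4k$. In that case $U_j$ has a unique even-weight minimizer $\hat x^j$. It is the preferred vector, with its weakest bit flipped if the parity is odd. Every other even-weight vector costs more than $U_j(\hat x^j)+4k$.

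On both events, the minimum in column $j$ is attained at $(\hat x^{j-1},\hat x^j)$, where $\hat x^0=\hat x^k=0$. Thus $T$ is the score of a codeword, and $T=\Phi_{\mathcal C_{k,N}}$.

(2) Replace each $\min$ by $\operatorname{softmin}_{1/\beta}$, and each halving gate by

$$\operatorname{softmin}_\beta(a,0)+\beta\log2=\frac a2-\beta\log\cosh\frac a{2\beta}.$$

The size remains $O(n)$. As $\beta\to\infty$, each replacement converges locally uniformly to the original gate, so the network converges pointwise to $T$. Choose $\beta$ such that it is within $\eta$ of $T$ with probability at least $1-1/k$, and apply (1).

(3) Since $\tau(2,0)=1/6$, Theorem 4 and Proposition 7 bound the agreement by $2^{k/7-(k-1)/6}=o(1)$. Apply (9) with $s=0$ and $\eta=n^{-2}$. □
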